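# Transferable Bandit without Correspondence Data: The Optimal Regret Exponent for Smooth Translations

Claude

*Autonomous unpublished manuscript*

## Abstract

A cross-domain bandit reuses a source reward model by translating target features into source features. The translation is usually learned from paired observations. We show that for nonlinear rewards, target feedback can replace the pairs. Let the source reward be any known Lipschitz function of $p$ features, and let the translation belong to any known smooth family with finitely many parameters. If the translation has rank $p$ at an interior optimal arm, then for every $\epsilon>0$, regret $O(T^{(2p+2)/(3p+4)+\epsilon})$ is attainable with no pairs and no identifiability condition. The constant depends on the instance. The exponent is below $2/3$ in every dimension, while the exponent without transfer, $(p+1)/(p+2)$, tends to one. It cannot be improved, even for shifts. Under the same conditions on the translation, we determine the optimal exponent for source smoothness $\beta\in[1,2]$, $T^\nu$ source observations, and $T^\mu$ noisy pairs with $\mu\le1/\beta$. We also exhibit a source on which optimism and Thompson sampling miss this exponent when pairs are scarce.

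## Introduction

A newly launched recommendation system has to discover good items while it serves users. When the reward is a general Lipschitz function of $p$ features, this costs regret of order $T^{(p+1)/(p+2)}$ over $T$ steps, which is almost linear unless $p$ is small. An older system may already hold an accurate reward model, but that model is written in different features.

Liu et al. (2018) formulated this problem as the transferable contextual bandit (TCB). The target reward is the source reward composed with an unknown translation, and both are linear. TCB learns the translation from correspondence data, that is, from pairs of related target and source observations. Its authors note that without these pairs, fitting the translation reduces to a regression on the target alone. They also propose that exploration should serve to learn how to transfer. Their analysis assumes one pair per step and treats each unknown with the other one given. It yields the same order of regret as learning without transfer.

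This leaves three questions. Can transfer through an unknown translation change the order of the regret? Are correspondence data necessary? Does optimistic exploration learn how to transfer? We answer them for general Lipschitz rewards and smooth finite-dimensional translation families, assuming full rank at an interior optimal arm. Table 1 summarizes the first two answers.

*Table 1: Optimal worst-case regret exponents for Lipschitz rewards. Constants may depend on the instance.*

| Available information | Exponent | $p=1$ | $p=2$ | $p\to\infty$ |
|---|---|---|---|---|
| Target rewards only | $(p+1)/(p+2)$ | $2/3$ | $3/4$ | $1$ |
| Source model, no pairs | $(2p+2)/(3p+4)$ | $4/7$ | $3/5$ | $2/3$ |
| Source model, $T$ pairs | $1/2$ | $1/2$ | $1/2$ | $1/2$ |

The middle row arises as follows. The coarse shape of the source reward supplies landmarks, so $n$ random pulls should locate a best arm to within $n^{-1/2}$. Searching that neighborhood at resolution $\rho$ brings the total regret to
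$$n+\sqrt{T(n^{-1/2}/\rho)^p}+T\rho .$$
Balancing the terms gives the exponent.

The difficulty lies in the first step. The source may have plateaus and symmetries, and the translation may be a redundant neural network at a singular parameter. In general the parameter cannot be estimated at all.

We make three contributions.

1. We prove a rigidity lemma that needs no identifiability. After one guess from a countable list, every remaining parameter direction is either estimable at rate $n^{-1/2}$ or invisible in the reward to all orders.
2. We build the List-Translation Bandit (LTB) policy on this lemma and prove matching bounds on the regret exponent. They give the exchange rate between source observations, pairs, and target pulls.
3. We show that policies which pull only plausibly optimal arms can lose almost all of the gain. The gain can also vanish if either the rank condition or finite dimensionality is dropped.

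The results are asymptotic and statistical. We make no claim that LTB is computationally efficient.

## Related Work

We discuss nonlinear bandits first and transfer learning second.

The exponent without transfer is due to Kleinberg (2004) and Kleinberg, Slivkins, and Upfal (2019). We follow their convention of fixing the instance as $T$ grows, and our hard sources adapt their nested bumps. General frameworks bound the regret of parametric classes through the eluder dimension (Russo and Van Roy 2013) or the decision-estimation coefficient (Foster et al. 2021). These quantities must still be bounded for the class at hand, and having few parameters does not make them small.

The closest bandit model is that of Rajaraman et al. (2024), where a known link acts on one unknown linear feature. Under a monotonicity condition they identify a burn-in period, during which optimism is suboptimal, followed by parametric behavior. Dey, Bhore, and Ghosh (2026) study unknown links. Our source is an arbitrary Lipschitz function of several features, and the exponent of $T$ itself changes. That informative but poor arms can defeat optimism is known from Lattimore and Szepesvári (2017). A related trade-off produces the $T^{2/3}$ rate of Hao, Lattimore, and Wang (2020).

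In transfer learning, Cai, Cai, and Li (2024) give optimal nonparametric bandit rates within a common feature space. Neopane, Ramdas, and Singh (2021) assume that the transfer map is known. Across distinct feature spaces, Kwon and Ham (2026) transfer a black-box predictor by means of abundant pairs, and Mahajan, Pacchiano, and Zhang (2026) learn a map between observation spaces by supervised learning. Relating tasks through transformations of the domain goes back to Ben-David and Schuller (2003).

Estimating a deformation of a known function is also called template matching. Parametric rates are known there under identifiability assumptions (Arias-Castro and Zheng 2020). To avoid such assumptions we borrow the device of cutting down to a submanifold on which functions become flat. It appears in the proof of Sard's theorem (Milnor 1965) and, for differential rings, in Wilkie (1996).

## Methods

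We set up the model, describe how LTB exploits and explores, and then state the regret bounds.

Target arms are points of $\mathcal X=(0,1)^d$, and source features lie in $\mathcal Z=(0,1)^p$. We write $|\cdot|$ for the Euclidean norm. A *cube* is a closed axis-parallel cube in $\mathcal X$ with rational corners.

A *translation family* is a known $C^\infty$ map $(w,x)\mapsto\phi_w(x)$ from $\mathcal W\times\mathcal X$ to $\mathcal Z$, where $\mathcal W\subset\mathbb R^D$ is open. Affine maps and networks with smooth activations are examples.

The source reward $f:\mathcal Z\to[0,1]$ has smoothness $\beta\in[1,2]$. This means that it is Lipschitz and, if $\beta>1$, has a $(\beta-1)$-Hölder gradient. Rewards are Bernoulli. Their mean is $f(z)$ in the source and $F_{w_*}(x)$ in the target, where $w_*$ is unknown and
$$F_w=f\circ\phi_w .$$

Before the first step the agent receives two independent samples.

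- **Source observations.** There are $N_s=\lceil T^\nu\rceil$ rewards at uniform points of $\mathcal Z$, with $\nu\ge 0$. The value $\nu=\infty$ means that $f$ is given.
- **Correspondence data.** There are $N_c=\lceil T^\mu\rceil-1$ pairs $(x,\phi_{w_*}(x)+\eta)$, with $x$ uniform and $\eta\sim N(0,I_p)$. We take $0\le\mu\le1/\beta$, so $\mu=0$ means no pairs.

A policy may depend on $T,\phi,\beta,\mu,\nu$. Its regret is
$$R(T)=\mathbb E\sum_{\tau=1}^T\big(\sup F_{w_*}-F_{w_*}(x_\tau)\big).$$
Its *exponent* on a fixed instance $(f,w_*)$ is $\limsup_T\log R(T)/\log T$. Constants may depend on everything except $T$.

An arm $x$ is *regular* if the Jacobian of $\phi_{w_*}$ at $x$ has rank $p$. An instance is *admissible* if $F_{w_*}$ attains its supremum over the open set $\mathcal X$ at a regular arm. The optimal arm need not be unique. Admissibility requires $d\ge p$, and it excludes nonconstant linear source rewards, which have no interior maximum.

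Define
$$\gamma=\frac{2(p+\beta)}{(2+\beta)p+4\beta},\qquad m=\max(\mu,\gamma),$$
$$\lambda=\min\Big\{\max(1,\nu),\ 1+\frac{pm}2\Big\},\qquad \Gamma(\mu,\nu)=1-\frac{\beta\lambda}{p+2\beta}. \tag{1}$$
Direct calculation gives
$$\frac12\le\gamma\le\frac1\beta,\qquad \gamma=1-\frac{\beta(1+p\gamma/2)}{p+2\beta}=\Gamma(0,\infty),\qquad \Gamma\ge\frac12. \tag{2}$$

### Exploitation in LTB

Fix $0<\epsilon<1/(p+4)$ and set
$$\rho=T^{-\lambda/(p+2\beta)},\qquad \delta=T^\epsilon(T^{-m/2}+\rho).$$

Suppose first that $\nu>1$. LTB forms a kernel estimate $\hat f$ of $f$, clipped to $[0,1]$. With probability $1-O(1/T)$, its error on any fixed compact subset of $\mathcal Z$ is at most
$$e=N_s^{-\beta/(p+2\beta)}\log T\le\rho^\beta\log T. \tag{3}$$
If $f$ is given, then $\hat f$ is a continuous extension of $f$ to $\mathbb R^p$ and $e=0$.

Exploration supplies a list of estimated translations. For each listed $\hat\phi$, and each of the first $\lceil\log T\rceil$ cubes $Q$ in a fixed enumeration, LTB computes an *anchor* $\hat x$:
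$$(\hat x,\hat z)\in\arg\max\{\hat f(z):x\in Q,\ |z-\hat\phi(x)|\le\delta\}. \tag{4}$$
If $\nu\le1$, the source observations are too few to help. LTB then uses the centers of these cubes as anchors and resets $\delta=1$.

For each anchor and each set $J$ of $p$ coordinates, LTB moves the coordinates in $J$ by multiples of $\rho$, up to $\delta\log T$ each. The resulting points of $\mathcal X$ are the *candidates*.

### Exploration in LTB

If $\mu\ge\gamma$, the list consists of one kernel estimate of $\phi_{w_*}$ from the pairs. Otherwise LTB learns the translation from rewards, as follows.

Fix a smooth probability density with compact support in $(0,1)^d$, and let $\psi_B$ be its rescaling to a cube $B$. For bounded $h$, define the *moment*
$$\Lambda_B(w;h)=\int h(\phi_w(x))\,\psi_B(x)\,dx .$$

A *ball* is an open ball $V$ with rational center, rational radius at most one, and $\bar V\subset\mathcal W$. A cube $B$ is *good* for $V$ if, for some set $J$ of $p$ coordinates, the map
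$$(w,x)\mapsto(w,\phi_w(x),x_{J^c})$$
is a diffeomorphism on a neighborhood of $\bar V\times B$. In that case a change of variables moves all dependence on $w$ into a smooth density. Hence $\Lambda_B(\cdot;h)$ is smooth even when $h$ is not, and
$$\sup_{\bar V}|\partial_w^\alpha\Lambda_B(\cdot;h)|\le C_\alpha\sup_{\phi(\bar V\times B)}|h|. \tag{5}$$

An *expression* is a polynomial with integer coefficients in finitely many symbols $\partial_w^\alpha\Lambda_B$. A *chart* is a ball $V$ together with a list $H=(G,Y,\pi)$ of total length $D$. Here $G$ lists expressions, $Y$ lists moments, and $\pi$ lists coordinates of $w$. Every cube involved must be good for $V$. There are countably many charts, and they do not depend on $f$.

The equations $G=0$ are a guess about where $w_*$ lies. The moments $Y$ are estimated, and the coordinates $\pi$ are searched on a coarse grid.

From $n$ uniform pulls, LTB estimates $\Lambda_B(w_*;f)$ by $n^{-1}\sum_ir_i\psi_B(x_i)$. For each of the first $\lceil\log T\rceil$ charts, this gives an estimate $\hat y$ of $Y(w_*;f)$. For each point $t$ of the lattice of spacing $T^{-\epsilon}$ within distance one of $\pi(V)$, LTB lists
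$$\hat w\in\arg\min_{w\in\bar V}\big|H(w;\hat f)-(0,\hat y,t)\big|. \tag{6}$$
The list has $O(T^{D\epsilon}\log T)$ members.

**Algorithm 1: List-Translation Bandit**

1. If $\nu\le1$, take cube centers as anchors, set $\delta=1$, and go to step 5.
2. Compute $\hat f$.
3. If $\mu\ge\gamma$, list the kernel estimate of the translation. Otherwise make $n=\lceil T^\gamma\rceil$ uniform pulls and list the maps $\phi_{\hat w}$ from Eq. 6.
4. Compute the anchors by Eq. 4.
5. Run EXP3 on the candidates for the remaining steps.

### Regret Analysis

Lemma 1 shows that in some chart the coordinates $\pi$ affect the reward by less than any power of their change. This is why a coarse grid suffices.

**Lemma 1.** *For every translation family, every Lipschitz $f$, and every $w_*$, there is a chart with $w_*\in V$ and the following properties.*

*(i) $H(\cdot;f)$ is a diffeomorphism on $V$ and is bi-Lipschitz on $\bar V$. Moreover $H(w_*;f)=(0,y_*,t_*)$ for some $y_*,t_*$.*

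*(ii) Let $w(t)=H(\cdot;f)^{-1}(0,y_*,t)$. For every compact set $K$ of regular arms and every $k$,*
$$\sup_K|F_{w(t)}-F_{w_*}|=O(|t-t_*|^k)\quad\text{as }t\to t_*.$$

The list therefore approximates, at the parametric rate, a parameter that is as good as the true one.

**Lemma 2.** *Let $\nu>1$ and let $K$ be a compact set of regular arms. There are parameters $w'=w'_T\to w_*$ with $\sup_K|F_{w'}-F_{w_*}|\le1/T$ for large $T$. With probability $1-O(1/T)$, some $\hat w$ from Eq. 6 satisfies*
$$|\hat w-w'|=O\big(\sqrt{\log T/n}+e\big).$$

The next two theorems are the main result.

**Theorem 1.** *For every translation family and every admissible instance of smoothness $\beta$, LTB satisfies*
$$R(T)=O\big(T^{\Gamma(\mu,\nu)+(p+D)\epsilon}\big).$$

For the converse, let $d\ge p$ and consider the *shift family*
$$\phi_w(x)=w+\tfrac12(x_1,\dots,x_p),\qquad \mathcal W=(0,\tfrac12)^p.$$
Put $\mathcal W_0=[\frac18,\frac38]^p$.

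**Theorem 2.** *In the shift family, every policy has exponent at least $\Gamma(\mu,\nu)$ on some admissible instance of smoothness $\beta$. Moreover, there is one source $f_0$, depending only on $p$ and $\beta$, such that every policy has exponent at least $\Gamma(\mu,\infty)$ for almost every $w_*\in\mathcal W_0$, even if $f_0$ is given.*

Thus no smooth family, however many parameters it has, has a worse exponent than shifts.

Eq. 1 also prices the data. Up to $T^\gamma$ pairs leave the optimal exponent unchanged, because the agent can obtain the same information by exploring. Source observations help between $T$ and $T^{1+pm/2}$, after which the translation is the bottleneck. With a known source and $\beta<2$, the exponent reaches $1/2$ exactly at $T^{1/\beta}$ pairs. For Lipschitz rewards this is the number of pairs that Liu et al. (2018) assume.

We turn to the kind of exploration that is needed. In the shift family with $f_0$ given, draw $w_*$ uniformly from $\mathcal W_0$. Call a policy *confined* if, for some $\kappa>0$ and with probability tending to one, every arm it pulls is optimal for a parameter within $T^{-\kappa}$ of $w_*$.

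**Theorem 3.** *Let $0<\mu<\gamma$. On $f_0$, for almost every $w_*\in\mathcal W_0$, a confined policy has exponent at least*
$$\frac{p+\beta-\beta p\mu/2}{p+2\beta}>\gamma .$$
*Thompson sampling with the uniform prior on $\mathcal W_0$ is confined. So is every policy that maximizes $\max_{w\in\mathcal C_\tau}F_w(x)$, with any tie-breaking, provided that its compact confidence sets $\mathcal C_\tau$ lie within $T^{-\mu/4}$ of the least-squares estimate from the pairs.*

As $\mu\to0$, this bound tends to the exponent without transfer. The arms that reveal the translation are known to be poor, so these policies never pull them.

Lemma 2 also handles changing arm sets, as in the contextual protocol of TCB, provided that the agent can still explore.

**Theorem 4.** *Let $f$ be Lipschitz and given, with no pairs. At step $\tau$ the agent sees a nonempty compact set $\mathcal A_\tau$. It either pulls an arm of $\mathcal A_\tau$ or requests a uniform arm of $\mathcal X$. Suppose that the sets are fixed in advance and lie in one compact set of regular arms. Then for every $\epsilon>0$, some policy has regret*
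$$O\big(T^{\frac{2D+2}{3D+4}+\epsilon}\big)$$
*against the best arms of the sets $\mathcal A_\tau$. No smaller exponent holds for all families with $D$ parameters.*

Finally, neither structural assumption of Theorem 1 can simply be removed.

**Proposition 1.** *Suppose that $f$ is given and there are no pairs. In each setting below there is a source of smoothness $\beta$ on which every policy has exponent at least $(d+\beta)/(d+2\beta)$ for some translation, although an interior optimal arm exists.*

*(a) Deficient rank: $p=2d$ and $\phi_w(x)=(x,w)$.*

*(b) Infinitely many parameters: $p=d$ and the translation is an unknown $C^\infty$ diffeomorphism of $\mathcal X$.*

All proofs are in the supplementary material below.

## Conclusions

A nonlinear source reward carries information about how it has been translated. For smooth finite-dimensional translations with full rank at an interior optimum, a known Lipschitz source keeps the regret exponent below $2/3$ without any correspondence data. In the worst case, reaching the optimal exponent requires pulling arms that are known to be poor.

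The dependence of the constants on the instance is unavoidable. A shifted source with a single bump, tuned to $T$, is the classical hard instance for Lipschitz bandits. An efficient policy, and the exact exponent for each amount of rank deficiency, remain open.

## Supplementary Material

### Two Standard Tools

**EXP3.** With $M$ arms and any fixed table of rewards in $[0,1]$, EXP3 has expected regret at most $\sqrt{2TM\log M}$ (Auer et al. 2002; Lattimore and Szepesvári 2020, Theorem 11.2).

**Kernel estimates.** Let $h:(0,1)^r\to[0,1]$ have local Hölder smoothness $s$. Observe responses $r_i$ with mean $h(x_i)$ at $N=T^{\Theta(1)}$ uniform points, with Bernoulli or standard Gaussian noise. Take a smooth, compactly supported kernel $\mathsf k$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put
$$\ell=N^{-1/(2s+r)},\qquad \hat h(x)=\frac1{N\ell^r}\sum_ir_i\,\mathsf k\Big(\frac{x_i-x}\ell\Big).$$
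On any fixed compact set, $|\hat h-h|\le N^{-s/(2s+r)}\log T$ with probability $1-O(1/T)$. Indeed, the bias is $O(\ell^s)$, and Bernstein's inequality on a polynomially fine net bounds the deviation by $O(\sqrt{\log T/(N\ell^r)})$. Up to the logarithm, this is the rate of Stone (1982).

This gives Eq. 3. Since $\phi_{w_*}$ is $C^\infty$, we may also apply it to each coordinate of the pairs with $s$ as large as we wish. For $\mu\ge\gamma$ we choose $s$ so that the error is at most $T^{-\mu/2+\epsilon}\le\delta$.

### Proof of Lemma 1

**Step 1: the chart.** Let $\mathcal B$ be the set of cubes that are good for some ball containing $w_*$. Evaluate at $f$ all expressions built from these cubes. This gives a ring $\mathcal R$ of smooth germs at $w_*$, which contains the integers and is closed under partial differentiation. Let
$$\mathcal I=\{g\in\mathcal R:g(w_*)=0\}.$$

We choose the chart by looking at differentials at $w_*$.

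- Choose $G$ from $\mathcal I$ so that its differentials form a basis of $\operatorname{span}\{dg:g\in\mathcal I\}$.
- Add moments $Y$, keeping the differentials independent, until their joint span contains $d\Lambda_B$ for every $B\in\mathcal B$.
- Add coordinates $\pi$ to complete a basis.

The Jacobian $H'(w_*)$ is invertible and only finitely many cubes are involved. Property (i) therefore holds on a small enough ball $V$.

**Step 2: all moments are flat in $t$.** If $\pi$ is empty there is nothing more to prove. Otherwise use $H$ as a coordinate system, write $t=\pi(w)$, and define the vector fields
$$X_l=(\det H')\,\frac{\partial}{\partial t_l}.$$
In the original coordinates, $X_l$ is a column of the adjugate of $H'$. Its coefficients lie in $\mathcal R$, so $X_l\mathcal R\subset\mathcal R$.

By construction $X_lG=0$ and $X_lY=0$. At $w_*$, the differential of any $g\in\mathcal I$ is a combination of $dG$, and that of any $\Lambda_B$ is a combination of $dG$ and $dY$. Consequently
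$$X_l\mathcal I\subset\mathcal I,\qquad X_l\Lambda_B\in\mathcal I .$$
It follows that $X_{l_1}\cdots X_{l_k}\Lambda_B$ vanishes at $w_*$ for every $k\ge1$.

Suppose that the derivatives of $t\mapsto\Lambda_B(w(t);f)$ of orders $1,\dots,k-1$ vanish at $t_*$. Then the value of $X_{l_1}\cdots X_{l_k}\Lambda_B$ at $w_*$ is $(\det H')^k$ times the corresponding derivative of order $k$. By induction,
$$\partial_t^\alpha\Lambda_B(w(t);f)\big|_{t=t_*}=0\qquad\text{for all }B\in\mathcal B,\ |\alpha|\ge1. \tag{7}$$

**Step 3: from moments to values.** Fix a regular arm $x_0$. By the inverse function theorem, it lies in the interior of some $B_0\in\mathcal B$. Let $J$ be the associated coordinate set, and put
$$\Phi_t(x)=(\phi_{w(t)}(x),x_{J^c}),\qquad \tilde f(z,u)=f(z),\qquad \Omega=\Phi_{t_*}(\operatorname{int}B_0).$$
Then $F_{w(t)}=\tilde f\circ\Phi_t$.

By Rademacher's theorem, $\nabla\tilde f$ exists almost everywhere and is bounded. For such $\zeta\in\Omega$ and for $t$ near $t_*$, define
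$$\omega_l(t,\zeta)=\nabla\tilde f(\zeta)\cdot(\partial_{t_l}\Phi_t)\big(\Phi_t^{-1}(\zeta)\big).$$
Only the second factor depends on $t$. Thus $\omega_l$ is smooth in $t$, and each $t$-derivative is bounded uniformly in $\zeta$.

Let $B\subset\operatorname{int}B_0$ be a cube, so that $B\in\mathcal B$. Let $P_t$ be the density of $\Phi_t(x)$ when $x$ has density $\psi_B$. The chain rule and dominated convergence give, for $t$ near $t_*$,
$$\partial_{t_l}\Lambda_B(w(t);f)=\int_\Omega\omega_l(t,\zeta)P_t(\zeta)\,d\zeta. \tag{8}$$

We claim that $\partial_t^\alpha\omega_l(t_*,\cdot)=0$ almost everywhere on $\Omega$, for every $\alpha$. Assume this for all orders below $|\alpha|$, and apply $\partial_t^\alpha$ to Eq. 8 at $t_*$. The left side vanishes by Eq. 7. On the right, Leibniz's rule leaves one term, so
$$\int(\partial_t^\alpha\omega_l)\big(t_*,\Phi_{t_*}(x)\big)\,\psi_B(x)\,dx=0 .$$
This holds for every such $B$. Lebesgue's differentiation theorem proves the claim.

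Taylor's theorem now gives $|\omega_l(t,\zeta)|\le C_k|t-t_*|^k$ for all $t$ near $t_*$ and all $\zeta\in\Omega$ outside one null set. For $(t,x)$ near $(t_*,x_0)$, the point $\Phi_t(x)$ lies in $\Omega$, and it avoids that null set for almost every $(t,x)$.

Hence, for almost every $x$ near $x_0$, the Lipschitz function $t\mapsto F_{w(t)}(x)$ has gradient $O(|t-t_*|^k)$ almost everywhere. Its Lipschitz constant on the ball of radius $|t-t_*|$ about $t_*$ obeys the same bound, so
$$|F_{w(t)}(x)-F_{w_*}(x)|\le C|t-t_*|^{k+1}.$$
By continuity this holds for every $x$ near $x_0$. Finitely many such neighborhoods cover $K$. ∎

### Proof of Lemma 2

For large $T$, the chart of Lemma 1 is among the first $\lceil\log T\rceil$. Let $t$ be the lattice point nearest $t_*$, and set $w'=w(t)$. Since $|t-t_*|=O(T^{-\epsilon})$, Lemma 1(ii) with $k>1/\epsilon$ gives the first assertion.

The estimate $\hat y$ is an average of bounded independent vectors with mean $y_*$. By Hoeffding's inequality, $|\hat y-y_*|=O(\sqrt{\log T/n})$ with probability $1-O(1/T)$.

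Moments are linear in $h$, and expressions are polynomials in their derivatives. So Eqs. 3 and 5 give $\sup_{\bar V}|H(\cdot;\hat f)-H(\cdot;f)|=O(e)$ with probability $1-O(1/T)$.

Put $\xi=\sqrt{\log T/n}+e$. Because $H(w';f)=(0,y_*,t)$, the objective in Eq. 6 is $O(\xi)$ at $w'$, and hence also at $\hat w$. Thus $|H(\hat w;f)-H(w';f)|=O(\xi)$, and Lemma 1(i) finishes the proof. ∎

### Proof of Theorem 1

Let $x_*$ be a regular optimal arm, and let $u=F_{w_*}(x_*)-F_{w_*}\ge0$. Choose $J$ so that the corresponding minor of the Jacobian at $x_*$ is invertible.

Apply the inverse function theorem to $(w,x)\mapsto(w,\phi_w(x),x_{J^c})$. It gives a cube $Q\ni x_*$, a compact set $K\supset Q$ of regular arms, and constants $c,C$ with the following property.

> (L) If $w$ is near $w_*$, $x\in Q$, and $|z-\phi_w(x)|\le c$, then some $x'\in K$ satisfies $\phi_w(x')=z$, $x'_{J^c}=x_{J^c}$, and $|x'-x|\le C|z-\phi_w(x)|$.

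Shrink $Q$ so that $\phi_{w_*}(Q)$ has diameter at most $c$. For large $T$, LTB uses this cube.

**A nearly optimal arm lies near an anchor.** Let $\nu>1$. With probability $1-O(1/T)$, some listed $\hat\phi$ and some $w'$ near $w_*$ satisfy
$$\sup_Q|\hat\phi-\phi_{w'}|\le\delta,\qquad \sup_K|F_{w'}-F_{w_*}|\le1/T.$$
For $\mu\ge\gamma$ this is the kernel bound with $w'=w_*$. For $\mu<\gamma$ it is Lemma 2, because $e\le\rho\log T$.

The pair $(x_*,\phi_{w'}(x_*))$ is feasible in Eq. 4. On the event of Eq. 3, this gives $f(\hat z)\ge F_{w'}(x_*)-2e$. Also $|\hat z-\phi_{w'}(\hat x)|\le2\delta$. By (L), there is $x'\in K$ with $\phi_{w'}(x')=\hat z$ that differs from $\hat x$ only in $J$ and by at most $2C\delta$. Therefore
$$u(x')\le2e+2/T.$$

If $\nu\le1$, apply (L) to the center of $Q$ with $w=w_*$ and $z=\phi_{w_*}(x_*)$. This gives an $x'$ with $u(x')=0$ that differs from the center only in $J$.

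**Rounding to a candidate.** In both cases, for large $T$, some candidate equals $x'+h$ with $|h|\le\sqrt p\,\rho$. The function $u$ has smoothness $\beta$ near $K$, so
$$u(x'+h)+u(x'-h)-2u(x')=O(|h|^\beta).$$
Since $u(x'-h)\ge0$, we obtain $u(x'+h)=O(\rho^\beta\log T)$.

**Counting candidates.** By Eq. 1, $T\rho^\beta=T^\Gamma$ and $\rho^{-p}=T^{\lambda+2\Gamma-2}$. If $\nu\le1$, then $\lambda=1$ and $(\delta/\rho)^p=T^{2\Gamma-1}$. If $\nu>1$, then $\lambda\le1+pm/2$ and $\Gamma\ge1/2$ give
$$(\delta/\rho)^p=O\big(T^{p\epsilon}(1+T^{-pm/2}\rho^{-p})\big)=O(T^{2\Gamma-1+p\epsilon}).$$
Hence there are $M\le T^{2\Gamma-1+(p+D)\epsilon}(\log T)^{O(1)}$ candidates.

Uniform pulls occur only when $\mu<\gamma$, and then $\gamma\le\Gamma$ by Eqs. 1 and 2. The failure events contribute $O(1)$. Altogether,
$$R(T)=O\big(T^\Gamma\log T+\sqrt{TM\log M}\big)=O\big(T^{\Gamma+(p+D)\epsilon}\big).\qquad∎$$

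### Proof of Theorem 2

**The sources.** Fix a smooth $\chi:\mathbb R^p\to[0,1]$ that equals one on $|z|\le1/2$, vanishes on $|z|\ge1$, and has $|\nabla\chi|\le4$. Put $o=(\frac12,\dots,\frac12)$ and
$$\rho_1=1/64,\qquad \sigma_k=\rho_{k-1}^k,\qquad \rho_k=\sigma_k^k\quad(k\ge2).$$
For centers with $c_1=o$ and $|c_k-c_{k-1}|\le\sigma_k$, define
$$f_c(z)=\frac12+\sum_{k\ge1}\rho_k^\beta\,\chi\Big(\frac{z-c_k}{\rho_k}\Big)\in\Big[\frac12,\frac34\Big].$$

The $k$th bump is supported within $\rho_{k-1}/32$ of $c_{k-1}$, where all earlier bumps are constant. The gradients of the bumps therefore have disjoint supports. Each has size $O(\rho_k^{\beta-1})$ and a uniformly bounded $(\beta-1)$-Hölder constant. At any two points at most two of them are nonzero, so $f_c$ has smoothness $\beta$.

The unique maximizer of $f_c$ is $c_\infty=\lim c_k$. Let $f_0$ be the source with every $c_k=o$. All instances used below are admissible.

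Fix $k\ge2$, and in this proof write $\rho=\rho_k$ and $\Delta=\rho^\beta$. Let $g$ be $f_c$ with the bumps of index at least $k$ removed, and let $v=\max g-g$. Then
$$0\le f_c(z)-g(z)\le2\Delta\,\mathbf 1\{|z-c_k|<\rho\}, \tag{9}$$
$$\max f_c-f_c(z)\ge v(z)+\Delta\,\mathbf 1\{|z-c_k|\ge\rho\}. \tag{10}$$

Given $b,\epsilon>0$, we examine the horizon $T=T_k=\lceil\rho_k^{-1/(b+2\epsilon)}\rceil$ and let $k\to\infty$. Then $\rho\asymp T^{-b-2\epsilon}$, while $\rho_{k-1}$ and $\sigma_k$ are both $T^{-o(1)}$.

**A change of measure.** Consider a rule that sees each chosen arm before its reward is drawn and may halt the run. Let $S\le T$ be the number of completed pulls. Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of the halted history, including the offline data, under a reference environment and under a random instance $\theta$.

Let $n_\theta$ count the completed pulls in the *needle*, the set of arms whose translation under $\theta$ lies within $\rho$ of $c_k$. Suppose that each fixed arm belongs to the needle with probability at most $q$. Then $\mathbb E_\theta\mathbb E_0n_\theta\le qT$. Markov's and Pinsker's inequalities give
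$$\mathbb E_\theta\mathbb P_\theta(n_\theta>T/2)\le2q+\sqrt{\tfrac12\,\mathbb E_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)}. \tag{11}$$
We bound the divergence by the chain rule. For Bernoulli means in $[\frac12,\frac34]$, each term is at most six times the squared difference of the means.

In each case below we show that the sum of the gaps is at least $T\Delta/2$ with probability tending to one. The probability of drawing an instance with $R(T_k)\ge T_k\rho_k^\beta/4$ then also tends to one. So almost every instance satisfies this for infinitely many $k$. Letting $\epsilon\to0$ along a sequence shows that almost every instance has exponent at least $1-\beta b$.

**Case 1: known source, unknown shift.** Take the source $f_0$ and
$$b=\frac{1+pm/2}{p+2\beta}.$$
Since $m\le1/\beta$, we have $b\ge m/2$. Divide $\mathcal W_0$ into equal cells of side $\delta\asymp T^{-m/2-\epsilon}$. Condition on one cell, with center $w_0$, and let the true parameter $w$ be uniform in it. All bounds below are uniform over the cells. We may take
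$$q=C(\rho/\delta)^p=O(T^{-p\epsilon}).$$
The reference environment has mean reward $g\circ\phi_{w_0}$ and pairs generated by $w_0$. The policy receives $f_0$ in both environments.

The function $v$ is nonnegative on $\mathbb R^p$, and its Hessian is bounded by $A=C\rho_{k-1}^{-2}=T^{o(1)}$. Evaluating Taylor's bound at $z-\nabla v(z)/A$ gives $|\nabla v|^2\le2Av$. Thus $\sqrt v$ is $\sqrt{A/2}$-Lipschitz.

Write $v_0=v\circ\phi_{w_0}$, $v_w=v\circ\phi_w$, and $a=Ap\delta^2/2=T^{-m-2\epsilon+o(1)}$. Then $|\sqrt{v_0}-\sqrt{v_w}|\le\sqrt a$, so
$$v_0\le2v_w+2a,\qquad (v_0-v_w)^2\le8av_0+2a^2. \tag{12}$$
The second inequality says that information about the shift must be paid for in regret.

Halt just before $\sum_\tau v_0(x_\tau)$ would exceed $L=T^{m+\epsilon}$. By Eqs. 9 and 12,
$$\mathbb E_w\mathrm{KL}(\mathbb P_0\|\mathbb P_w)=O\big(N_c\delta^2+aL+a^2T+q\Delta^2T\big). \tag{13}$$
Up to constants, the four terms are at most
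$$T^{-2\epsilon},\qquad T^{-\epsilon+o(1)},\qquad T^{1-2m-4\epsilon+o(1)},\qquad T^{-(p+4\beta)\epsilon}.$$
They all vanish, because $m\ge1/2$. By Eq. 11, $n_w\le T/2$ with probability tending to one.

On this event, if $S=T$, Eq. 10 bounds the sum of the gaps below by $T\Delta/2$. If $S<T$, Eqs. 10 and 12 bound it below by
$$\sum_{\tau\le T}v_w(x_\tau)\ge L/2-aT\ge L/4\ge T\Delta/2$$
for large $k$. Here we used $m\ge1/2$ and $1-\beta b\le\gamma\le m$. The exponent is therefore at least $1-\beta b=\Gamma(\mu,\infty)$ for almost every $w$.

**Case 2: known shift, unknown source.** Let $\nu<\infty$, $w_*=(\frac14,\dots,\frac14)$, and $b=\max(1,\nu)/(p+2\beta)$. Draw the increments $c_j-c_{j-1}$ independently and uniformly from the points of $4\rho_j\mathbb Z^p$ of norm at most $\sigma_j$.

Condition on $c_1,\dots,c_{k-1}$, use $g$ as the reference source, and never halt. The possible needles are disjoint, so $q=O((\rho/\sigma_k)^p)=\rho^pT^{o(1)}$. The pairs carry no information about $c$. By Eq. 9,
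$$\mathbb E_c\mathrm{KL}(\mathbb P_0\|\mathbb P_c)=O\big(\Delta^2(qT+\rho^pN_s)\big)\le T^{-2\epsilon(p+2\beta)+o(1)}.$$
Eqs. 10 and 11 give exponent at least $1-\beta b$ for almost every $c$.

The larger of the exponents in the two cases is $\Gamma(\mu,\nu)$. ∎

### Proof of Theorem 3

Repeat Case 1 with $\mu$ in place of $m$ in the definitions of $b$ and $\delta$. This time, halt at the first arm with $|\phi_{w_0}(x)-o|>\rho_{k-1}/4$.

For large $k$ we have $\sqrt p\,\delta\le\rho_{k-1}/4$, so $v_0=v_w=0$ at every completed pull. The two middle terms of Eq. 13 disappear, and the other two vanish as before.

An arm that is optimal for $w'$ satisfies $\phi_{w'}(x)=o$. If $|w'-w|\le T^{-\kappa}$, then for large $k$,
$$|\phi_{w_0}(x)-o|\le T^{-\kappa}+\sqrt p\,\delta\le\rho_{k-1}/4 .$$
A confined policy therefore has $S=T$ with probability tending to one. Its exponent is at least $1-\beta b$ almost everywhere, which is the stated bound. It exceeds $\gamma$ by Eq. 2.

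It remains to check the two examples. The least-squares estimate $\bar w$ satisfies $\bar w-w_*\sim N(0,I_p/N_c)$. Hence $\mathbb P(|\bar w-w_*|>T^{-\mu/4})=o(1/T)$. An optimistic arm is optimal for a member of $\mathcal C_\tau$. Each Thompson sample has the same joint law with $\bar w$ as $w_*$ does, so a union bound covers all $T$ samples. Both policies are confined with $\kappa=\mu/5$. ∎

### Proof of Theorem 4

Put $\gamma_D=(2D+2)/(3D+4)$, $n=\lceil T^{\gamma_D}\rceil$, and $\rho=T^{\gamma_D-1}$. Make $n$ uniform pulls and form the list of Eq. 6. Around each listed parameter, take the points of $\mathcal W$ on a grid of spacing $\rho$ and radius $n^{-1/2}\log T$. Since $D(1-3\gamma_D/2)=2\gamma_D-1$, this gives
$$M\le T^{2\gamma_D-1+D\epsilon}(\log T)^{O(1)}$$
parameters. Each parameter $w$ defines the rule that maximizes $F_w$ over $\mathcal A_\tau$. Run EXP3 on these rules.

Let $K$ be the compact set that contains the arm sets. By Lemma 2, with probability $1-O(1/T)$ some grid point $w$ lies within $O(\rho)$ of $w'$. Then $\sup_K|F_w-F_{w_*}|=O(\rho)$, so its rule loses $O(\rho)$ per step. The regret is
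$$O\big(n+T\rho+\sqrt{TM\log M}\big)=O(T^{\gamma_D+D\epsilon}).$$
Rescaling $\epsilon$ gives the upper bound.

For the converse, take the shift family with $p=d=D$ and $\mathcal A_\tau=[\frac14,\frac34]^d$. This set contains the global optimum of $f_0\circ\phi_w$ for every $w\in\mathcal W_0$. Theorem 2 applies with $\beta=1$ and $\mu=0$. ∎

### Proof of Proposition 1

Run Case 2 in dimension $d$, with the identity translation and no offline data. It shows that any policy facing the target reward $f_c$, with $c$ unknown, has exponent at least $(d+\beta)/(d+2\beta)$ for almost every $c$. It suffices to obtain every such $f_c$ by translating a single source.

(a) Let $E_k$ be the finite set of possible values of $c_k$. Its points are at least $4\rho_k$ apart. Define
$$\bar f(x,w)=\frac12+\sum_k\sum_{y\in E_k}\rho_k^\beta\,\chi\Big(\frac{x-y}{\rho_k}\Big)\chi\Big(\frac{w-y}{\rho_k}\Big).$$
The gradients of the terms again have disjoint supports, so $\bar f$ has smoothness $\beta$. Since $|c_\infty-c_k|\le\rho_k/2$ for every $k$, we have $\bar f(\cdot,c_\infty)=f_c$.

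(b) Define
$$\phi^c(x)=x-\sum_{k\ge2}(c_k-c_{k-1})\,\chi\Big(\frac{4(x-c_{k-1})}{\rho_{k-1}}\Big).$$
The derivatives of order $j$ of the $k$th term are $O(\rho_{k-1}^{k-j})$, so $\phi^c$ is $C^\infty$. The sum has Lipschitz constant at most $16\sum_{k\ge2}\rho_{k-1}^{k-1}<1/2$, and it vanishes outside a small ball around $o$. Hence $\phi^c$ is a diffeomorphism of $\mathcal X$.

On the annulus $\rho_k/4\le|x-c_k|\le\rho_k$, the cutoffs of index at most $k$ equal one and the later ones vanish. There $\phi^c(x)=x-c_k+o$. Being a homeomorphism, $\phi^c$ maps the inside and outside of this annulus to the inside and outside of its image. Thus
$$\chi\Big(\frac{\phi^c(x)-o}{\rho_k}\Big)=\chi\Big(\frac{x-c_k}{\rho_k}\Big)$$
for all $x$ and $k$, which gives $f_0\circ\phi^c=f_c$. ∎
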